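# The Optimal Rank of Surrogate Similarity Matrices for Exemplar Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy exemplar selection can be accelerated when the similarity matrix has low rank, and other matrices are handled by first replacing them with low-rank ones. We determine the worst-case rank that this replacement requires. Fix $\epsilon>0$, and ask that the value of every set of at most $k$ exemplars be preserved within a factor $1+\epsilon$. We show that rank $k^{2+1/\epsilon}$, up to factors polylogarithmic in the number $n$ of candidates, suffices for every nonnegative similarity matrix. The exponent $2+1/\epsilon$ is optimal when $n$ may be an arbitrarily large polynomial in $k$. The lower bound holds for cosine similarities, and the replacement may be any real matrix. For nonnegative replacements that only have to preserve approximation ratios on every pool of candidates, up to an additive $\epsilon\le 1/4$, we show that the exponent lies between $2-12\epsilon$ and $2$.

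## 1 Introduction

Exemplar selection summarizes a data set by $k$ of its $n$ points, chosen to maximize the total similarity between each point and its best exemplar. The greedy algorithm attains a $1-1/e$ fraction of the optimum [15], but one round can take $n^2$ time. Malioutov, Kumar and Yen [12] showed how to exploit a similarity matrix of rank $d$. Their algorithm, LRGR, scores all candidates against $r$ sampled sign patterns. It takes $O(nrd)$ time per round and has expected ratio $1-1/e-e^{-kr/n}$. They also propose to use it on matrices that are only approximated by low-rank ones, and their experiments do so through random features and matrix completion. Their analysis does not cover this approximation step.

A natural improvement would be to remove the low-rank assumption altogether, by showing that every similarity matrix has a low-rank surrogate with nearly the same objective. For cosine similarities this looks plausible: a random projection to $O(\log n)$ dimensions preserves every entry up to a small additive constant. We ask what rank is needed to preserve the objective up to a constant factor.

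Earlier work compresses the objective in other ways. Rafiey and Yoshida [16] preserve the values of all sets of size at most $k$ using $\tilde O(kn/\epsilon^2)$ reweighted rows. Related sparsifiers appear in [2, 8], and the results of [7] give $\tilde O(n/\epsilon^2)$ rows. None of these improves on the trivial rank $n$. Nearest-neighbor sparsification is analyzed in [11]. For coverage functions, distinct-element sketches recover all values on sets of size at most $k$ from $\tilde O(k/\epsilon^2)$ bits per column [14]; see [4] for recent work on the size of coverage sketches. Such a sketch is not a similarity matrix, so LRGR cannot be run on it.

We find that a matrix costs much more than a sketch. For every fixed $\epsilon>0$, small or large, we prove the following.

- Every nonnegative similarity matrix has a surrogate of rank $O(k^{2+1/\epsilon}\log^4k\,\log n)$ that preserves all sets of size at most $k$ within $1+\epsilon$ (Theorem 3.1).
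- For large $k$, some cosine similarity matrices of size quasi-polynomial in $k$ require rank $\Omega(k^{2+1/\epsilon}/\log^4k)$. Matrices of polynomial size come arbitrarily close to this exponent (Theorem 4.2). Thus a factor of two costs about $k^3$, and an error of ten percent costs about $k^{12}$.
- Some 0/1 matrices require rank $\Omega(n)$ already for $k\le n^{\epsilon}+2$. For small $\epsilon$, adding a sparse correction still leaves a cost of $k^{\Omega(1/\epsilon)}$ (Theorem 4.1).
- Suppose a nonnegative surrogate only has to preserve approximation ratios, up to an additive $\epsilon\le1/4$, on every pool of candidates. Then rank $O(k^2\log n)$ suffices, and rank $k^{2-12\epsilon}$ can be necessary for large $k$ (Theorems 3.2 and 4.3).

These results concern a surrogate that can be reused across candidate pools, as in the distributed use of LRGR suggested in [12]. For a single run on the full ground set, an error that is small relative to the optimum is enough, and our lower bounds do not apply to that weaker requirement. Our constructions read the whole input, so they bound the size of the representation and not the preprocessing time.

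The constructions use exponential-variable sketches [5], averaging over shifted scales as in the $\ell_1$ embeddings of [10], and the reuse of coordinates across scales as in Assouad's embedding [1]. The simplest lower bound is in the spirit of the recursive obstructions to dimension reduction in $\ell_1$ [3, 17]. The sharp exponent needs a further ingredient, a structural lemma about positive column sums of low-rank matrices. These are the quantities that LRGR estimates.

Section 2 fixes notation. Section 3 gives the constructions, and Section 4 proves the lower bounds.

## 2 Background: surrogates and positive column sums

Let $M$ be a real matrix with finitely many rows and with columns $M_j$ indexed by a set $\mathcal V$ of size $n$. Write
$$f_M(A)=\sum_i\max_{j\in A}M_{ij},\qquad f_M(\varnothing)=0 .$$
We abbreviate $f_M(\{j\})$ to $f_M(j)$, and $[M]_+$ is the entrywise positive part. Throughout, $2\le k\le n$, and hidden constants may depend on $\epsilon$.

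A real matrix $T$ with columns $\mathcal V$ is an **$(\alpha,k)$-surrogate** of $S\ge0$ if
$$f_S(A)\le f_T(A)\le\alpha f_S(A)\qquad\text{for all }|A|\le k. \tag{1}$$
The rows of $T$ need not correspond to those of $S$. Hence a lower bound for surrogates applies to truncated SVD, Nyström approximation, random features and matrix completion alike.

For a pool $\mathcal P\subseteq\mathcal V$, let $\mathrm{OPT}_M(\mathcal P)$ be the maximum of $f_M$ over subsets of $\mathcal P$ of size at most $k$. A matrix $T\ge0$ **transfers ratios with loss $\epsilon$** if, for every pool $\mathcal P$, every $A\subseteq\mathcal P$ with $|A|\le k$, and every $c\in[0,1]$,
$$f_T(A)\ge c\,\mathrm{OPT}_T(\mathcal P)\ \Longrightarrow\ f_S(A)\ge(c-\epsilon)\,\mathrm{OPT}_S(\mathcal P). \tag{2}$$

We will view positive column sums as measures of sets. Given a matrix $R$, put
$$X_j=\{(i,y):0\le y<R_{ij}\},\qquad X(A)=\bigcup_{j\in A}X_j .$$
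Let $\mu$ be counting measure in $i$ times Lebesgue measure in $y$. Then $\mu(X(A))=f_{[R]_+}(A)$.

**Lemma 2.1.** *Let $S\ge0$ have a zero column $o$, and let $T$ be an $(\alpha,k)$-surrogate. Define $R_j=T_j-T_o$. Then $\operatorname{rank}R\le\operatorname{rank}T$, and*
$$f_S(A)\le\mu(X(A))\le\alpha f_S(A)\quad(|A|\le k-1),\qquad \|R_j\|_1\le2\alpha f_S(j). \tag{3}$$

*Proof.* The columns of $R$ lie in the column space of $T$. By (1), the entries of $T_o$ sum to zero. Therefore $\mu(X(A))=f_T(A\cup\{o\})$, which gives the first claim. The entries of $R_j$ sum to $f_T(j)\ge0$, so $\|R_j\|_1\le2\mu(X_j)$. □

We also use Lewis's theorem for $\ell_1$ [9] (see also [6]). After its zero rows are discarded, a matrix $R$ of rank $d$ can be written as
$$R_{ij}=\nu_i\langle u_i,y_j\rangle,\qquad \nu_i>0,\quad \|u_i\|_2=1,\quad\sum_i\nu_iu_iu_i^T=I_d. \tag{4}$$
It follows that
$$\sum_i\nu_i=d,\qquad y_j=\sum_iR_{ij}u_i,\qquad |R_{ij}|\le\nu_i\|R_j\|_1. \tag{5}$$

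## 3 Low-rank surrogates for arbitrary similarity matrices

Our surrogates are nonnegative and have few rows, hence small rank. We first treat one scale of column sums and then combine the scales.

### 3.1 A single scale

**Lemma 3.1.** *Let $S\ge0$ have at most $n$ columns, each with sum at least $w>0$. Let $\tau\ge w$, $0<\eta<1$, and $m=\lceil6\tau\ln(4n^k)/(w\eta^2)\rceil$. There is a matrix $T$ with $m$ rows and entries in $\{0,\tau/m\}$ such that*
$$f_T(A)\in(1\pm\eta)\,\tau\big(1-e^{-f_S(A)/\tau}\big)\qquad\text{for all }|A|\le k.$$

*Proof.* Draw independent standard exponential variables $E_{ai}$. Set $T_{aj}=\tau/m$ if $S_{ij}>\tau E_{ai}$ for some $i$, and $T_{aj}=0$ otherwise. For nonempty $A$, row $a$ is nonzero somewhere on $A$ with probability
$$1-\prod_ie^{-\max_{j\in A}S_{ij}/\tau}=1-e^{-f_S(A)/\tau}\ge \frac{w}{2\tau}.$$
The rows are independent. By the Chernoff bound, the claim fails for $A$ with probability at most $2e^{-\eta^2mw/(6\tau)}\le1/(2n^k)$. There are at most $n^k$ nonempty sets to consider. □

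### 3.2 Combining the scales

Let $T_t$, $t\in\mathbb Z$, be nonnegative matrices with $m$ rows each. To *fold them modulo $P$*, add the matrices within each residue class and stack the $P$ sums. The result $T$ has $Pm$ rows. For every set $I$ of $P$ consecutive integers,
$$\sum_{t\in I}f_{T_t}(A)\le f_T(A)\le\sum_{t\in\mathbb Z}f_{T_t}(A). \tag{6}$$
Indeed, stacking adds objectives, and $\max(f_M,f_{M'})\le f_{M+M'}\le f_M+f_{M'}$ for $M,M'\ge0$.

**Theorem 3.1.** *Fix $\epsilon>0$. Every $S\ge0$ has a nonnegative $(1+\epsilon,k)$-surrogate with $O(k^{2+1/\epsilon}\log^4k\,\log n)$ rows.*

*Proof.* Zero columns stay zero and can be ignored. Put
$$h=\lceil\log_2k\rceil,\qquad H=1+\lceil(h+4)/\epsilon\rceil,\qquad P=H+h+1.$$
Define the windows $\mathcal V_t=\{j:2^t\le f_S(j)<2^{t+H}\}$. Each column lies in exactly $H$ windows.

Apply Lemma 3.1 to the columns in $\mathcal V_t$, with $w=2^t$, $\eta=1/(10(P+1))$ and $\tau=k2^{t+H}/\eta$. Sets of at most $k$ such columns have value at most $\eta\tau$. For $x\le\eta\tau$ we have $(1-\eta)x\le\tau(1-e^{-x/\tau})\le x$. Divide the resulting matrix by $(1-\eta)^2$ and fill the other columns with zeros. We obtain $T_t$ with $m=O(k^22^HP^3\log n)$ rows and
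$$f_S(A\cap\mathcal V_t)\le f_{T_t}(A)\le\Big(1+\frac1{P+1}\Big)f_S(A\cap\mathcal V_t).$$
Let $T$ be the fold of these matrices modulo $P$.

Fix a nonempty $A$ with $|A|\le k$. Let $\ell=\lfloor\log_2\max_{j\in A}f_S(j)\rfloor$ and $I=\{\ell-P+1,\dots,\ell\}$. Windows above $I$ miss $A$. Windows below $I$ satisfy
$$\sum_{t\le\ell-P}f_S(A\cap\mathcal V_t)\le k2^{\ell-P+H+1}\le2^\ell\le f_S(A). \tag{7}$$
Each window in $I$ contributes at most $f_S(A)$, so (6) gives $f_T(A)\le(P+2)f_S(A)$.

In each row of $S$, a best column of $A$ belongs to $H$ windows. Hence $\sum_tf_S(A\cap\mathcal V_t)\ge Hf_S(A)$. By (6) and (7), $f_T(A)\ge(H-1)f_S(A)$.

Since $(P+2)/(H-1)=1+(h+4)/(H-1)\le1+\epsilon$, the matrix $T/(H-1)$ is a surrogate. It has $Pm$ rows, and $2^H\le4(32k)^{1/\epsilon}$. □

In particular, LRGR run on this surrogate has expected ratio at least $(1-1/e-e^{-kr/n})/(1+\epsilon)$ for $S$, whatever the rank of $S$.

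### 3.3 Preserving only approximation ratios

The factor $k^{1/\epsilon}$ disappears if we approximate a slightly concave function of $f_S$.

**Theorem 3.2.** *Fix $0<\epsilon<1$. For every $S\ge0$, some nonnegative matrix with $O(k^2\log n)$ rows transfers ratios with loss $\epsilon$.*

*Proof.* Let $\gamma=\epsilon/6$ and
$$\psi_t(x)=2^{(1-\gamma)t}\big(1-e^{-x/2^t}\big),\qquad\psi=\sum_{t\in\mathbb Z}\psi_t .$$
The function $\psi$ is concave and increasing, with $\psi(0)=0$ and $\psi(2x)=2^{1-\gamma}\psi(x)$. The series converges uniformly on $[1,2]$. By scaling, there is an integer $p=p(\gamma)$ such that, for all $x>0$, the terms with $|t-\lfloor\log_2x\rfloor|\le p$ sum to at least $(1-\gamma)\psi(x)$.

Let $\mathcal V_t=\{j:f_S(j)\ge\gamma2^{t-p}/k\}$. Apply Lemma 3.1 to these columns with $w=\gamma2^{t-p}/k$, $\tau=2^t$ and $\eta=\gamma$. Multiply by $2^{-\gamma t}$ and fill the other columns with zeros. This gives $T_t$ with $O(k^2\log n)$ rows and
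$$f_{T_t}(A)\in(1\pm\gamma)\,\psi_t\big(f_S(A\cap\mathcal V_t)\big).$$
Fold modulo $2p+1$. The sums converge, because $T_t=0$ for large $t$ and its entries are at most $2^{(1-\gamma)t}$.

Let $|A|\le k$ and $x=f_S(A)>0$. If $t\le\log_2x+p$, the columns of $A\setminus\mathcal V_t$ have total sum at most $\gamma x$. By (6) and the concavity of $\psi_t$,
$$(1-\gamma)^3\psi(x)\le f_T(A)\le(1+\gamma)\psi(x).$$
This also holds when $x=0$.

Now suppose the premise of (2) holds and $y=\mathrm{OPT}_S(\mathcal P)>0$. Then $\psi(x)/\psi(y)\ge c(1-\gamma)^4\ge c-4\gamma$, which settles the case $x=0$. For $x>0$, choose an integer $s$ with $2^{-s}y\le x<2^{1-s}y$. Concavity gives $\psi(x)/x\le2^{\gamma s}\psi(y)/y$. Hence, by the weighted AM–GM inequality,
$$\psi(x)/\psi(y)\le2^\gamma(x/y)^{1-\gamma}\le x/y+2\gamma .$$
Thus $x/y\ge c-6\gamma$. □

## 4 Lower bounds

We begin with a tree of nested clusters, which explains why $1/\epsilon$ appears in the exponent. We then build a matrix that contains many such trees and also forces the factor $k^2$.

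### 4.1 Lower bound for nested clusters

**Theorem 4.1.** *Fix $\epsilon>0$, and let $L=\lceil1/\epsilon\rceil$ and $k\ge4$. There is a 0/1 matrix with $n=\Theta(k^L)$ columns, where $k\le n^\epsilon+2$, all of whose $(1+\epsilon,k)$-surrogates have rank $\Omega(n)$. If a surrogate is a matrix of rank $d$ plus a matrix with at most $s$ nonzero entries per column, then $d+s=\Omega(k^{\lfloor L/2\rfloor})$.*

*Proof.* Put $q=k-2$ and $\alpha=1+\epsilon$. The rows of $S$ are the $q^L$ leaves of a complete $q$-ary tree of depth $L$. Each non-root node gives a column, the indicator of the leaves below it. Add a zero column $o$. Apply Lemma 2.1 to a surrogate, and let $U_\ell$ be the union of the sets $X_v$ over nodes of depth $\ell$.

By (3), $\mu(U_1)\ge q^L$. If a non-root node $v$ has the set of children $C$, then
$$\mu(X_v\setminus X(C))=\mu(X(C\cup\{v\}))-\mu(X(C))\le\epsilon f_S(v).$$
Summing over $v$ gives $\mu(U_\ell\setminus U_{\ell+1})\le\epsilon q^L$. Therefore $U=U_1\cap\dots\cap U_L$ has measure at least $cq^L$, where $c=1-(L-1)\epsilon>0$. Entries in the leaf columns of $R$ are at most $\alpha$, so each row carries measure at most $\alpha$ of $U$.

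Fix $\ell$. At most $2sq^\ell$ rows meet the sparse part in column $o$ or in a column of depth $\ell$. On the other rows, the depth-$\ell$ columns of $R$ have rank at most $d$ and $\ell_1$ norms at most $2\alpha q^{L-\ell}$. By (5), $U_\ell$ has measure at most $2\alpha dq^{L-\ell}$ on these rows. Hence
$$cq^L\le2\alpha\big(sq^\ell+dq^{L-\ell}\big).$$
Take $s=0$ and $\ell=L$ for the first claim, and $\ell=\lceil L/2\rceil$ for the second. □

### 4.2 The majority matrix

From now on $k\ge4$, $h=\lfloor\log_2k\rfloor-1$ and $K=2^h$, so that $k/4<K\le k/2$. Let $D\ge3h$ be an integer and $b$ an odd positive integer. Write $Q_\ell=(\{-1,1\}^b)^\ell$.

The matrix $B$ has a row for each $x\in Q_D$. It has a zero column $o$, and a column for each $v\in Q_0\cup\dots\cup Q_D$. For $v\in Q_\ell$,
$$B_{xv}=2^{-bD}\cdot\mathbf 1\big[\langle x_a,v_a\rangle>0\text{ for all }a\le\ell\big].$$
We say that $v$ *covers* $x$ when this entry is positive. Thus $f_B(A)$ is the probability that $A$ covers a uniform row, and $f_B(v)=2^{-\ell}$ for $v\in Q_\ell$.

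For $v\in Q_D$ and $0\le t\le\ell\le D$, let
$$G_{t,\ell}(v)=\{(v_1,\dots,v_t,\pm v_{t+1},\dots,\pm v_\ell)\}.$$
Since $b$ is odd, these $2^{\ell-t}$ columns partition the rows covered by $(v_1,\dots,v_t)$. If $v$ is uniform, each of them is uniform in $Q_\ell$.

Call $A\subseteq Q_\ell$ **local** if $|A|\le K$ and $A$ lies in a Hamming ball of radius $\rho=D\sqrt b$. The next two lemmas show that local sets cover few rows, although balls of this radius often meet any set of columns that is not too small.

**Lemma 4.1.** *Every local $A\subseteq Q_\ell$ has $f_B(A)\le\Phi2^{-\ell}$, where $\Phi=2\exp(5Db^{-1/8})$.*

*Proof.* Let $v$ be the center of the ball, $x$ a uniform row, and $\beta=5Db^{1/4}$. For $v'\in A$ and $\sigma\in\{-1,1\}^\ell$, the quantity $\sum_a\sigma_a\langle x_a,v'_a-v_a\rangle$ is a sum of at most $\rho$ independent variables uniform on $\{-2,2\}$. By Hoeffding's inequality, it exceeds $\beta$ with probability at most $e^{-\beta^2/(8\rho)}\le8^{-D}$. There are at most $4^D$ pairs $(v',\sigma)$. So, outside an event of probability $2^{-D}$,
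$$\sum_a|\langle x_a,v'_a-v_a\rangle|\le\beta\qquad\text{for all }v'\in A.$$
If this holds and $A$ covers $x$, then $W:=\sum_{a\le\ell}[-\langle x_a,v_a\rangle]_+\le\beta$.

Each $\langle x_a,v_a\rangle$ is symmetric, is always odd, and takes any given value with probability at most $b^{-1/2}$. For $s>0$ we have $\sum_{y=1,3,\dots}e^{-sy}\le1/(2s)$. Therefore
$$\Pr[W\le\beta]\le e^{s\beta}\,\mathbf Ee^{-sW}\le e^{s\beta}\Big(\frac12+\frac1{2s\sqrt b}\Big)^\ell\le2^{-\ell}\exp\Big(s\beta+\frac D{s\sqrt b}\Big).$$
Take $s=b^{-3/8}/2$ and add the exceptional probability $2^{-D}\le2^{-\ell}$. □

**Lemma 4.2.** *If $E\subseteq Q_\ell$ has density at least $2^{-D}$, then a uniform point of $Q_\ell$ is within distance $\rho$ of $E$ with probability at least $1/2$.*

*Proof.* The distance to $E$ is a 1-Lipschitz function of at most $bD$ independent bits. By the bounded differences inequality [13], each of its tails at distance $t$ from the mean has probability at most $e^{-2t^2/(bD)}$. The distance vanishes with probability at least $2^{-D}$, so its mean is at most $D\sqrt{(b\ln2)/2}$. With probability at least $1/2$, it is therefore at most $(D+\sqrt D)\sqrt{(b\ln2)/2}$. This is less than $\rho$ because $D\ge3$. □

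### 4.3 Positive column sums under a low-rank assumption

By (5), columns of unit $\ell_1$ norm in a matrix of rank $d$ all lie below one vector of norm $d$. We now show that, if local sets have small value, a vector of norm roughly $d/K+K$ already absorbs almost all of an average column.

**Lemma 4.3.** *Let $R$ be a real matrix with columns $Q_\ell$ and rank at most $d$, where $1\le d\le2^D/K$. Suppose that $\|R_v\|_1\le1$ for all $v$, and that $f_{[R]_+}(A)\le\Psi$ for all local $A$, where $\Psi\ge1$. For every $0<\xi\le1$ and every integer $1\le m\le K$, there is a vector $\mathbf z\ge0$ with*
$$\mathbf E_v\sum_i[R_{iv}-z_i]_+\le\xi,\qquad\|\mathbf z\|_1\le\frac{8\Psi h^2}{\xi}\cdot\frac{d+2m^2}{m},$$
*where $v$ is uniform in $Q_\ell$.*

*Proof.* For a set of rows $Z$ and a number $\theta>0$, call $(Z,\theta)$ *frequent* if
$$\Pr_v\Big[\sum_{i\in Z}[R_{iv}]_+\ge\theta\Big]\ge2^{-D}.$$
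Any family of at most $K$ frequent pairs $(Z_a,\theta_a)$ with disjoint row sets satisfies
$$\sum_a\theta_a\le2\Psi. \tag{8}$$
Indeed, by Lemma 4.2, a random ball of radius $\rho$ contains a column witnessing pair $a$ with probability at least $1/2$. So some ball contains witnesses for pairs that carry half of $\sum_a\theta_a$. One witness for each of these pairs forms a local set. Since the $Z_a$ are disjoint, its value under $[R]_+$ is at least $\frac12\sum_a\theta_a$. This proves (8).

Write $R$ as in (4), and put $\phi_{iv}=\langle u_i,y_v\rangle\in[-1,1]$ and $\nu(Z)=\sum_{i\in Z}\nu_i$. Let $\delta=8\Psi h^2/(\xi m)$. Let $\lambda$ range over those of $\delta,2\delta,4\delta,\dots$ that are at most $1$. There are at most $h$ such values, since $\delta\ge2/K$. Define
$$P_v^\lambda=\{i:\phi_{iv}\ge\lambda\},\qquad\text{so that}\quad\lambda\nu(P_v^\lambda)\le1.$$
We claim that for each $\lambda$ there is a row set $Y_\lambda$ with
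$$\mathbf E_v\,\lambda\nu(P_v^\lambda\setminus Y_\lambda)\le\xi/h,\qquad\nu(Y_\lambda)\le(m\delta/\lambda)^2. \tag{9}$$

Fix $\lambda$, and suppose a set $Y$ violates the first inequality. We find a frequent pair outside $Y$. Put $\tau=\lambda\xi/h\ge8h/K$, and for each row $i'$ put
$$F_{i'}(v)=\lambda\sum_{i\in P_v^\lambda\setminus Y}\nu_i|\langle u_i,u_{i'}\rangle|\in[0,1].$$
By (5), $\phi_{iv}=\sum_{i'}R_{i'v}\langle u_i,u_{i'}\rangle$ and $|R_{i'v}|\le\nu_{i'}$. Hence
$$\tau<\mathbf E_v\,\lambda\!\!\sum_{i\in P_v^\lambda\setminus Y}\!\!\nu_i\phi_{iv}\le\mathbf E_v\sum_{i'}|R_{i'v}|F_{i'}(v)\le\frac\tau2+\sum_{i'}\nu_{i'}\Pr_v\Big[F_{i'}(v)>\frac\tau2\Big].$$
So some row $i'$ has $\Pr_v[F_{i'}(v)>\tau/2]\ge\tau/(2d)$.

For $\kappa\in\{2^{-1},\dots,2^{-h}\}$, let $N_\kappa=\{i:|\langle u_i,u_{i'}\rangle|\ge\kappa\}$. By (4), $\nu(N_\kappa)\le\kappa^{-2}$. Every $x\in[0,1]$ satisfies $x\le1/K+\sum_\kappa\kappa\mathbf 1[x\ge\kappa]$. Therefore
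$$F_{i'}(v)\le\frac1K+\sum_\kappa\kappa\sum_{i\in N_\kappa\setminus Y}[R_{iv}]_+ .$$
Since $1/K\le\tau/4$, whenever $F_{i'}(v)>\tau/2$ one of the $h$ terms of the sum exceeds $\tau/(4h)$. Some fixed $\kappa$ does so with probability at least $\tau/(2dh)\ge1/(dK)\ge2^{-D}$. Thus $(N_\kappa\setminus Y,\theta)$ is frequent, where
$$\theta=\frac{\tau}{4h\kappa}=\frac{2\Psi\lambda}{m\delta\kappa}\ge\frac{4\Psi}m .$$

Start from $Y=\varnothing$, and keep adding such a set $N_\kappa$ to $Y$ while the first inequality of (9) fails. The frequent pairs produced have disjoint row sets. By (8), the process stops after fewer than $m$ steps, and the values $\kappa_a$ that it uses satisfy $\sum_a1/\kappa_a\le m\delta/\lambda$. Hence $\nu(Y)\le\sum_a\kappa_a^{-2}\le(m\delta/\lambda)^2$, which proves (9).

Finally, set $z_i=\nu_i\big(\delta+\sum_\lambda\lambda\mathbf 1[i\in Y_\lambda]\big)$, and $z_i=0$ on the discarded zero rows. Since $\phi_{iv}\le\delta+\sum_\lambda\lambda\mathbf 1[i\in P_v^\lambda]$,
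$$\sum_i[R_{iv}-z_i]_+\le\sum_\lambda\lambda\nu(P_v^\lambda\setminus Y_\lambda).$$
By (9), the expectation is at most $\xi$, and $\|\mathbf z\|_1\le\delta d+\sum_\lambda m^2\delta^2/\lambda\le\delta(d+2m^2)$. □

### 4.4 The optimal exponent

The construction in Theorem 3.1 lets each piece of the surrogate serve $H$ consecutive scales and has distortion about $1+h/H$. We show that every low-rank surrogate of $B$ faces the same trade-off.

**Lemma 4.4.** *Let $\alpha>1$, $0<\eta<1/3$ and $D=\lceil h/\eta\rceil$. If $B$ has an $(\alpha,k)$-surrogate of rank at most $d$, where $1\le d\le2^D/K$, then*
$$\frac d{K^2}+2\ \ge\ \frac{\eta^2}{64\alpha^2\Phi h^2}\,K^{\frac{1-3\eta}{\alpha-1+3\eta}}. \tag{10}$$

*Proof.* Take $R$ from Lemma 2.1, and put
$$\Lambda=\frac{16\alpha^2\Phi h^2}{\eta}\Big(\frac d{K^2}+2\Big),\qquad H=\lceil\log_2(2\Lambda/\eta)\rceil .$$
For $h\le\ell\le D$, apply Lemma 4.3 to the columns $Q_\ell$ of $2^\ell R/(2\alpha)$, with $\Psi=\Phi/2$, $m=K$ and $\xi=\eta/(2\alpha)$. Its hypotheses follow from (3) and Lemma 4.1. Scale the resulting vector back, and let $\Omega_\ell=\{(i,y):0\le y<z_i\}$. Then
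$$\mu(\Omega_\ell)\le\Lambda K2^{-\ell},\qquad\mathbf E_{v\in Q_\ell}\,\mu(X_v\setminus\Omega_\ell)\le\eta2^{-\ell}. \tag{11}$$

Define $\Omega'_\ell=\Omega_\ell\setminus\bigcup_{\ell'\ge\ell+H}\Omega_{\ell'}$. Two of these sets can meet only if their indices differ by less than $H$. So each point lies in at most $H$ of them. Moreover,
$$\mu(\Omega_\ell\setminus\Omega'_\ell)\le2\Lambda K2^{-\ell-H}\le\eta K2^{-\ell}. \tag{12}$$

Let $v$ be uniform in $Q_D$. For $h\le\ell\le D$ and a point $\omega=(i,y)$, define
$$p_\ell(\omega)=2^{\ell-h}\Pr_v\big[\omega\in X(G_{\ell-h,\ell}(v))\big]\,\mathbf 1[\omega\in\Omega'_\ell].$$
Set $p_\ell=0$ for all other $\ell$. The set $G_{\ell-h,\ell}(v)$ has $K$ columns and value $K2^{-\ell}$ under $B$. So (3), (11) and (12) give
$$\int p_\ell\,d\mu\ge1-2\eta\qquad(h\le\ell\le D). \tag{13}$$

For $0\le t\le D$, let $A_t(v)$ be the union of the sets $G_{t,\ell}(v)$ over $t\le\ell\le\min(t+h,D)$. It has at most $2K-1\le k-1$ columns, and $f_B(A_t(v))=2^{-t}$. If $h\le\ell\le D$ and $t\le\ell\le t+h$, then $G_{\ell-h,\ell}(v)$ is a union of $2^{t-\ell+h}$ sets, each distributed as $G_{t,\ell}(v)$. A union bound gives $p_\ell(\omega)\le2^t\Pr_v[\omega\in X(A_t(v))]$. By (3),
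$$\int\max_{t\le\ell\le t+h}p_\ell\,d\mu\le\alpha. \tag{14}$$

Fix $\omega$ and $\theta>0$, and let $I=\{\ell:p_\ell(\omega)>\theta\}$. Then $I\subseteq[h,D]$ and $|I|\le H$. If $I$ is nonempty, the interval $[t,t+h]$ meets $I$ for every $t\in I$, and also for the $h$ integers just below $\min I$. This gives at least $|I|+h\ge(1+h/H)|I|$ values of $t$ in $[0,D]$. Integrating over $\theta$,
$$\sum_{t=0}^D\max_{t\le\ell\le t+h}p_\ell(\omega)\ge\Big(1+\frac hH\Big)\sum_\ell p_\ell(\omega).$$
Now integrate over $\omega$ and use (13) and (14):
$$\alpha\ge\Big(1+\frac hH\Big)\frac{D+1-h}{D+1}(1-2\eta)\ge\Big(1+\frac hH\Big)(1-3\eta).$$
Thus $H\ge h(1-3\eta)/(\alpha-1+3\eta)$. Together with $2^H\le4\Lambda/\eta$, this is (10). □

**Theorem 4.2.** *Fix $\epsilon,\gamma>0$. There is a constant $C$ such that the following holds for all sufficiently large $k$. In each case, $S$ is the Gram matrix of $n$ nonnegative unit vectors.*

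*(a) For every $n\ge\exp(C\log^{18}k)$, there is an $S$ all of whose $(1+\epsilon,k)$-surrogates have rank $\Omega(k^{2+1/\epsilon}/\log^4k)$.*

*(b) For every $n\ge k^C$, there is an $S$ all of whose $(1+\epsilon,k)$-surrogates have rank at least $k^{2+1/\epsilon-\gamma}$.*

*Proof.* Let $\eta\le1/(4+1/\epsilon)$ and $D=\lceil h/\eta\rceil$; we choose $\eta$ and $b$ below. Let $J$ be the column set of $B$, and let $M=\lceil(1+\epsilon)|J|2^D/\eta\rceil$. Use standard basis vectors $e_x$ for $x\in Q_D$, and further basis vectors $e'_j$ for $j\in J$. The data set consists of $M$ copies of each $e_x$ and, for each $j\in J$, the vector
$$\sum_xB_{xj}e_x+\sqrt{1-\|B_j\|_2^2}\;e'_j .$$
This makes $O(2^{3bD}/\eta)$ points. New basis vectors can be added to reach any larger $n$. For $A\subseteq J$,
$$Mf_B(A)\le f_S(A)\le Mf_B(A)+|J|.$$

Let $T$ be a $(1+\epsilon,k)$-surrogate of $S$. Restrict it to the columns $J$ and divide by $M$. Nonzero values of $f_B$ are at least $2^{-D}$. So the result satisfies (1) for $B$, with $\alpha=1+\epsilon+\eta$, on every set except possibly $\{o\}$. Column $o$ has a nonnegative sum, and we lower one of its entries to make the sum zero. No value increases. The lower bounds also persist, because adding $o$ to a nonempty set cannot reduce its value. Thus $B$ has an $(\alpha,k)$-surrogate of rank at most $d=\operatorname{rank}T+1$.

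We may assume $d\le k^{2+1/\epsilon}$. Then $dK\le K^{1/\eta}\le2^D$ for large $k$, and Lemma 4.4 applies. The exponent in (10) is
$$\frac{1-3\eta}{\epsilon+4\eta}\ge\frac1\epsilon-\frac{(4+3\epsilon)\eta}{\epsilon^2}.$$

For (a), take $\eta=1/h$, so that $D=h^2$, and let $b$ be the least odd integer that is at least $D^8$. Then $\Phi\le2e^5$, $K^\eta=2$ and $bD=O(h^{18})$. The right side of (10) is $\Omega(K^{1/\epsilon}/h^4)$, which tends to infinity. Hence $d=\Omega(K^{2+1/\epsilon}/h^4)$.

For (b), we may assume $\gamma<1/\epsilon$. Take $\eta$ to be a small constant, and then $b$ to be a large odd constant. For large $k$, the right side of (10) is then at least $K^{1/\epsilon-\gamma/2}$, while $bD=O(\log k)$. □

### 4.5 Lower bound for preserving approximation ratios

**Theorem 4.3.** *Fix $0<\epsilon\le1/4$. For all sufficiently large $k$, there is a 0/1 matrix of size polynomial in $k$ such that every nonnegative matrix that transfers ratios with loss $\epsilon$ has rank at least $k^{2-12\epsilon}$.*

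*Proof.* Condition (2) is invariant under scaling, so we may use $B$. Take $D=3h$, and a constant $b$ so large that $\Phi\le2K^{\epsilon/100}$. Let $T\ge0$ have rank $d$ and satisfy (2). We may assume $d\le K^2$.

Suppose that $A\subseteq\mathcal P$, $|\mathcal P|\le k$, $f_B(\mathcal P)>0$, and $f_B(A)\le\beta f_B(\mathcal P)$ with $\beta\le1/2$. Then $f_T(\mathcal P)>0$, since otherwise (2) fails for $c=1$. Taking $c=f_T(A)/f_T(\mathcal P)$ in (2) gives
$$f_T(A)\le(\beta+\epsilon)f_T(\mathcal P). \tag{15}$$

Fix $v\in Q_D$ and write $G_s=G_{D-s,D}(v)$. These sets are nested, and $f_B(G_s)=2^{s-D}$. Let $w$ be the largest value of $f_T$ on a local subset of $Q_D$. It is positive, because $f_T(G_1)>0$ and singletons are local.

Put $s_0=\lceil\log_2(4\Phi)\rceil$, which is at most $h$ for large $k$. For a local $A\subseteq Q_D$, Lemma 4.1 allows us to apply (15) with $\mathcal P=A\cup G_{s_0}$ and $\beta=1/4$. This gives $f_T(A)\le\frac12\big(f_T(A)+f_T(G_{s_0})\big)$, so $f_T(G_{s_0})\ge w$. Applying (15) to $G_s\subseteq G_{s+1}$ for $s_0\le s<h$ then gives
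$$f_T(G_h)\ge w\Big(\frac2{1+2\epsilon}\Big)^{h-s_0}\ge3\xi Kw,\qquad\text{where }\ \xi=\frac{(1+2\epsilon)^{-h}}{24\Phi}.$$

Apply Lemma 4.3 to the columns $Q_D$ of $T/w$, with $\Psi=1$ and $m=\lceil\sqrt d\rceil$. Averaging over $v$,
$$3\xi K\le\mathbf E_vf_T(G_h)/w\le\|\mathbf z\|_1+K\xi\le24h^2m/\xi+K\xi.$$
Thus $m\ge\xi^2K/(12h^2)$, and
$$d=\Omega\big(K^{2-4\log_2(1+2\epsilon)}\,\Phi^{-4}h^{-4}\big).$$
The claim follows because $4\log_2(1+2\epsilon)\le11.6\,\epsilon$ and $\Phi^4\le16K^{\epsilon/25}$. □

## 5 Concluding Remarks

Low-rank methods for exemplar selection extend to arbitrary nonnegative similarities with a rank that is only logarithmic in the number of candidates. The price is paid in the budget. Preserving all values within $1+\epsilon$ costs $k^{2+1/\epsilon}$ up to logarithmic factors, and no choice of factorization lowers this exponent.

Three questions remain. We have not determined the logarithmic factors, nor the exact exponent for preserving approximation ratios. For sparse plus low-rank surrogates and small $\epsilon$, Theorems 3.1 and 4.1 show that the exponent is $\Theta(1/\epsilon)$, but they leave a factor of about two undecided.
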